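# Near-Optimal Safe Frequency Control of Lossless, Fully Actuated Power Networks: Relaying Suffices and Smooth Memoryless Feedback Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether distributed transient frequency control can approach the centralized optimum with a communication radius that does not grow with the network. We consider the nonlinear swing dynamics of lossless, fully actuated networks with bounded degrees and parameters, hard frequency limits, and an infinite-horizon quadratic cost incurred after a disturbance has ended. For memoryless policies that are differentiable at the equilibrium, the answer is negative: on paths with slightly nonuniform damping, their worst-case relative loss has a positive lower bound that does not depend on the radius. The answer is positive when buses store the post-disturbance state and relay it at one hop per unit time. For every $\varepsilon>0$ we construct such a policy, with an initial radius independent of network size, that is safe and stabilizing from every safe state in the standard energy sublevel set. Its cost is at most $1+\varepsilon$ times that of any safe, stabilizing centralized control that keeps the line angles a fixed margin below $\pi/2$. The construction assumes an exact model and places no limit on message size or computation.

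**Keywords:** Distributed Control; Power Systems; Transient Safety; Performance Guarantees.

## 1. Introduction

Learning-based frequency controllers are commonly trained within a class of distributed policies whose members are all stable and safe. Yuan, Zhao and Cortés [1] enlarge such a class by letting neighboring buses trade stability *budgets*, and they propose richer state-dependent negotiation as a way to lower the cost further. Training cannot do better than the best member of the class. It therefore matters whether any class of distributed policies comes arbitrarily close to the centralized optimum on networks of all sizes. We show that the answer depends on whether buses keep and forward what they have heard.

### Literature Review

Safe and stabilizing frequency controllers have been obtained from barrier conditions [2], predictive control [3], and reinforcement learning [1], the last building on the stable monotone policies of [4]. These works give no bound on the cost relative to the centralized optimum.

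Such bounds are known for unconstrained linear–quadratic problems. Under uniform stabilizability and detectability, on graphs of subexponential growth, the loss of a memoryless controller decays exponentially in its radius [5]; see also [6]. Under similar assumptions, [7] bounds the required radius and memory together. For nonlinear problems, decay of sensitivity is known near solutions that satisfy second-order conditions [8], and at the zero solution of systems with decoupled dynamics [9]. Near-optimality in the nonlinear constrained setting is left open in [5, Remark 3.11].

These results do not cover the problem of [1], even after linearization. Its cost does not penalize angles, and a slowly varying angle profile on a long path barely affects the frequencies. Detectability is therefore not uniform in the network size.

The limitations of local feedback found in [10, 11] concern the growth of variance on homogeneous lattices with relative measurements. Our lower bound allows absolute frequency measurements and is caused by heterogeneity. Controllers whose information spreads at finite speed appear in [12, 7].

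### Statement of Contributions

We study the infinite-horizon version of the problem in [1], with constant injections, on lossless networks with bounded degrees and parameters and an unsaturated input at every bus.

Theorem 4.4 shows that enlarging the radius cannot make memoryless control near-optimal. For every small $h$ and every radius $r$, there is a path with damping variation of size $h$ on which every $r$-hop memoryless policy that is differentiable at the equilibrium loses a factor of at least $1+c_1h^2$ in the worst case. The constant $c_1>0$ does not depend on $r$.

Theorem 5.10 shows that relaying removes this loss for the nonlinear problem with hard frequency limits. It holds for all safe initial states in the region certified in [1]. It requires no assumption on graph growth, and no convexity or uniqueness of the optimum. The benchmark is the best centralized control that keeps a fixed angle margin $\sigma$, and our policy keeps the margin $\sigma/2$. This is a result about the information needed for control: our bound $\exp(C\varepsilon^{-4})$ on the initial radius is not of practical size.

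## 2. Preliminaries

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of square-integrable signals, and $\|\cdot\|$ also for operators on them. The letter $C$ denotes positive constants that may change between occurrences and never depend on the network size. Auxiliary symbols are local to the section that introduces them.

### 2.2. Graph theory

Let $(\mathcal I,\mathcal E)$ be a finite connected graph of buses and lines, with incidence matrix $B$. For $S\subseteq\mathcal I$, let $S^R=\{i:\operatorname{dist}(i,S)\le R\}$. Diameters of subsets are measured in the whole graph. We assign each line to one of its endpoints, so that every variable belongs to a bus. A map between bus-indexed quantities has *range* $R$ if its value at each bus $i$ is determined by its argument on $\{i\}^R$.

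### 2.3. Power network dynamics

Suppose the injections are constant and admit a synchronous equilibrium with line angles $\lambda^\infty$. Let $x=(\lambda,\omega)$ collect the deviations of line angles and bus frequencies from that equilibrium. The swing equations are

$$
\dot\lambda=B^\top\omega,\qquad M\dot\omega=-D\omega-f+u,\qquad f=Bg(\lambda), \tag{1}
$$

where $M,D$ are diagonal and $g_k(\lambda_k)=b_k(\sin(\lambda_k^\infty+\lambda_k)-\sin\lambda_k^\infty)$. We write $x_i$ for the variables belonging to bus $i$, and $x_S$ for those belonging to $S$. The energy is

$$
V=\tfrac12\omega^\top M\omega+U(\lambda),\qquad U(\lambda)=\sum_k\int_0^{\lambda_k}g_k,
$$

and $\dot V=\omega^\top(u-D\omega)$. Define

$$
\Gamma_\sigma=\{\lambda:|\lambda_k^\infty+\lambda_k|\le\pi/2-\sigma\ \text{ for all }k\},\qquad c_*=\min_{\partial\Gamma_0}U.
$$

For $\beta>1$, the region used in [1, 2] is $\mathcal J_\beta=\{x:\lambda\in\Gamma_0,\ V(x)\le c_*/\beta\}$.

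## 3. Problem Formulation

Each frequency must stay in an interval $[\underline\omega_i,\overline\omega_i]$, and frequency deviations carry a cost weight $\gamma$. We call the network *$\Lambda$-bounded* if

- all degrees are at most $\Lambda$, and $\gamma,M_i,D_i,b_k\in[1/\Lambda,\Lambda]$;
- $\underline\omega_i\le-1/\Lambda$ and $\overline\omega_i\ge1/\Lambda$ for all $i$, and $0\in\Gamma_{1/\Lambda}$.

For such networks, $c_*$ lies between positive constants depending only on $\Lambda$. Since $|g_k|\le2\Lambda$, there is $\sigma_0=\sigma_0(\Lambda,\beta)>0$ such that $\lambda\in\Gamma_{\sigma_0}$ throughout $\mathcal J_\beta$. Fix any $\sigma\in(0,\sigma_0]$.

Let $\mathcal X_\beta$ be the set of states in $\mathcal J_\beta$ that respect the frequency limits and have $\lambda\in\operatorname{Range}(B^\top)$. For $x(0)=x_0\in\mathcal X_\beta$, the centralized optimum is

$$
\begin{aligned}
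J^*(x_0)=\inf_u\ &\int_0^\infty(\gamma|\omega|^2+|u|^2)\,dt\\
\text{s.t. }&(1),\quad\omega_i(t)\in[\underline\omega_i,\overline\omega_i],\quad\lambda(t)\in\Gamma_\sigma,\quad x(t)\to0.
\end{aligned} \tag{2}
$$

This is the problem of [1] after the disturbance has ended, with an infinite horizon and an angle margin. The margin has no effect when $V(x_0)+J^*(x_0)/(2\sqrt\gamma)\le c_*/\beta$. Indeed, $2\sqrt\gamma\,\dot V\le\gamma|\omega|^2+|u|^2$, so every control of cost at most $J^*(x_0)$ then keeps the state in $\mathcal J_\beta$.

We compare two kinds of policy. Both may be designed offline with full knowledge of the network parameters.

- A *memoryless $r$-hop policy* is a locally Lipschitz feedback $u=\pi(x)$ of range $r$ with $\pi(0)=0$.
- In an *$r$-relaying policy*, $u_i(t)$ is determined by $t$, the current state on $\{i\}^1$, and the initial state on $\{i\}^{\max\{r,t\}}$.

A relaying policy needs one $r$-hop exchange at time zero. Afterwards it suffices for each bus to forward what it knows to its neighbors once per unit time.

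## 4. Limits of Memoryless Control Policies

Consider a path with buses $-N,\dots,N$, zero injections, $M_i=b_k=1$, and frequency limits $\pm1$. Line $\{i,i+1\}$ belongs to bus $i$. The damping is $D_i=D_0+hd_i$ with $|d_i|\le1$, and $d$ also denotes $\operatorname{diag}(d_i)$. In this section $C$ depends only on $\gamma,D_0$, while $C_r$ may also depend on $r$.

We show that a near-optimal local gain passes only two slowly varying numbers across a cut of the path, whereas the optimal control needs at least three.

### 4.1. Near-optimal inputs of the linearized path

Put $s=\sqrt{D_0^2+\gamma}$ and $\kappa=s-D_0$, and substitute $u=v-\kappa\omega+hd\omega$. The linearization of (1) becomes

$$
\dot x=A_0x+Gv,\qquad A_0x=(B^\top\omega,\,-s\omega-B\lambda),\qquad Gv=(0,v). \tag{3}
$$

The matrix $A_0$ is Hurwitz, and the cost $J_{\rm lin}(v)$ is finite exactly when $v\in L^2$. In that case the energy balance gives

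$$
s\|\omega\|^2=\tfrac12|x_0|^2+\langle\omega,v\rangle. \tag{4}
$$

Write $\omega=\omega^0+\mathcal Tv$, where $\omega^0$ is the free response. By (4), $\|\omega^0\|^2=|x_0|^2/(2s)$ and $\|\mathcal T\|\le1/s$. Define

$$
y(x_0)=d\omega^0-2\kappa\,\mathcal T^*d\omega^0 .
$$

**Lemma 4.1** *(First-order form of near-optimal inputs).* For all sufficiently small $h>0$ and all $\delta\in(0,1]$, the inequality $J_{\rm lin}(v)\le(1+\delta^2h^2)\min J_{\rm lin}$ implies

$$
\|v+hy(x_0)\|\le Ch(\delta+h)|x_0|.
$$

Moreover, $J_{\rm lin}(0)\le(1+Ch^2)\min J_{\rm lin}$.

*Proof.* We complete the square, as in inverse optimal control [13]. Since $\gamma+\kappa^2=2\kappa s$, equation (4) gives

$$
J_{\rm lin}(v)=\kappa|x_0|^2+\|v\|^2+2h\langle d\omega,v-\kappa\omega\rangle+h^2\|d\omega\|^2 .
$$

Substituting $\omega=\omega^0+\mathcal Tv$ yields

$$
J_{\rm lin}(v)=J_{\rm lin}(0)+2\langle hy+y_1,v\rangle+\langle v,(I+X)v\rangle,
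$$

where $\|y_1\|\le Ch^2|x_0|$, $X$ is self-adjoint with $\|X\|\le Ch$, and $J_{\rm lin}(0)=(\kappa+O(h))|x_0|^2$. The minimizer therefore satisfies $\|v^*+hy\|\le Ch^2|x_0|$. Also, $J_{\rm lin}(v)-J_{\rm lin}(v^*)$ lies between $\frac12\|v-v^*\|^2$ and $2\|v-v^*\|^2$. Both claims follow. ∎

### 4.2. What a local gain can transmit

A memoryless controller can send signals to distant buses through the plant itself. The next result limits this possibility.

**Lemma 4.2** *(Two numbers cross a cut).* There is $\rho=\rho(s)>0$ with the following property. Let $v=Kx$ have range $r\ge1$, and suppose that its closed loop in (3) satisfies $\|v\|\le\rho|x_0|$ for all $x_0$. Let $2r+1\le\ell<N$, and let $\mathcal S$ be a three-dimensional space of states supported on the buses $i\ge1$. Then for some unit vector $x_0\in\mathcal S$, the vector $\hat v=\int_0^\infty e^{-t/\ell^2}v\,dt$ satisfies

$$
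\Big(\sum_{i<-\ell}\hat v_i^2\Big)^{1/2}\le C_r\ell^{3/4}.
$$

*Proof.* Since $v\in L^2$ forces $x\to0$, the matrix $A_0+GK$ is Hurwitz. For $z>0$, put $R(z)=(z-A_0-GK)^{-1}$. The Cauchy–Schwarz inequality gives $|KR(z)|\le\rho/\sqrt{2z}$. From $K=KR(1)(I-A_0-GK)$ we obtain $|K|\le C$, provided $\rho\le1/2$.

We first bound the amplification of slow signals. Let $W(z)=I+KR(z)G$, so that $R(z)G=(z-A_0)^{-1}GW(z)$. If $(z-A_0)x=Ge$, then $z|x|^2+s|\omega|^2=\omega^\top e$. Hence $|(z-A_0)^{-1}G|\le(4sz)^{-1/2}$, and the resolvent identity gives

$$
|W(z/2)-W(z)|=\tfrac z2|KR(z/2)R(z)G|\le\frac{\rho}{4\sqrt s}|W(z)|.
$$

Choose $\rho$ so that $1+\rho/(4\sqrt s)\le2^{1/8}$. Iterating from $z\in[1/2,1]$ gives

$$
|W(z)|\le Cz^{-1/8},\qquad0<z\le1. \tag{5}
$$

Now take $z=\ell^{-2}$. For a unit vector $x_0\in\mathcal S$, let $\hat x=(\hat\lambda,\hat\omega)=R(z)x_0$, so that $\hat v=K\hat x$. The vectors $\hat\omega$, $\hat v$ and

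$$
\hat f:=B\hat\lambda=\omega(0)+\hat v-(z+s)\hat\omega
$$

have norm at most $C\ell$. Sum $\hat\omega_i^2+\hat f_i^2$ over an orthonormal basis of $\mathcal S$. By the pigeonhole principle, some window $\{c-2r,\dots,c\}\subseteq\{-\ell,\dots,-1\}$ carries at most $C_r\ell$ of this sum. The same bound then holds for every unit vector of $\mathcal S$.

Since $\dim\mathcal S=3$, we can choose a unit $x_0$ with $\hat\omega_c=\hat\omega_{c+1}=0$. Then $\hat\lambda$ vanishes on line $\{c,c+1\}$. Its other entries in the window are partial sums of $\hat f$, so $\hat x$ has norm at most $C_r\sqrt\ell$ on the window.

Let $\hat x^-$ equal $\hat x$ on the buses $i\le c$ and zero elsewhere. All line components of $(z-A_0-GK)\hat x^-$ vanish. Its bus components vanish unless $c-r<i\le c+r$, and those involve only entries from the window. Thus $\hat x^-=R(z)Ge$ with $|e|\le C_r\sqrt\ell$. By (5),

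$$
|K\hat x^-|=|(W(z)-I)e|\le C_r\ell^{3/4}.
$$

Finally, $\hat v=K\hat x^-$ on the buses $i<-\ell$. ∎

### 4.3. What the optimal control must transmit

**Lemma 4.3** *(Three numbers are needed).* There are $c_0>0$ and a continuous function $\bar d:\mathbb R\to[-1,1]$ with the following property. Let $\ell$ be large, let $N$ be large in terms of $\ell$, and put $d_i=\bar d(i/\ell)$. Then there are orthonormal states $x^1,x^2,x^3$ supported on $i\ge1$, and vectors $\zeta^1,\zeta^2,\zeta^3$ supported on $i<-\ell$ with $|\zeta^a|\le C/\ell$, such that the matrix

$$
\big[\langle e^{-t/\ell^2}\zeta^a,\ y(x^b)\rangle\big]_{a,b=1}^3
$$

has least singular value at least $c_0$.

*Proof.* For a smooth, compactly supported $\varphi$, put $\varphi_i^\ell=\sqrt\ell\,\varphi(i/\ell)$. Let $\omega^\varphi$ be the free response of (3) from $(B^\top\varphi^\ell,0)$, and let $p_t(w)=(4\pi t)^{-1/2}e^{-w^2/4t}$. We claim that, for continuous and compactly supported $\bar d$,

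$$
\lim_{\ell\to\infty}\lim_{N\to\infty}\langle\omega^\varphi,d\omega^\chi\rangle=\frac1s\int\bar d(w)\int_0^\infty(p_t*\varphi'')(w)\,(p_t*\chi'')(w)\,dt\,dw. \tag{6}
$$

As $N\to\infty$, expanding the matrix exponential shows that $\omega^\varphi$ converges on bounded time intervals to the response on $\mathbb Z$. There, the Fourier mode of the bus angles with wave number $k/\ell$ is multiplied by the solution of

$$
\ddot a+s\dot a+4\sin^2(k/2\ell)\,a=0,\qquad a(0)=1,\quad\dot a(0)=0.
$$

This solution satisfies $|a|\le1$ and $a(s\ell^2t)\to e^{-k^2t}$. The rescaled angles thus converge to $p_t*\varphi$. Their time derivative $s\ell^{3/2}\omega^\varphi_{\lfloor\ell w\rfloor}(s\ell^2t)$ converges to $p_t*\varphi''$ as a distribution.

By (4), which holds on $\mathbb Z$ mode by mode, the squared $L^2$ norm of this derivative is $|B^\top\varphi^\ell|^2/2$, both for large $N$ and on $\mathbb Z$. This tends to $\frac12\int\varphi'^2=\iint(p_t*\varphi'')^2$. Both limits therefore hold strongly in $L^2$, which proves (6).

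We next evaluate the inner integral in (6) for point masses at $\alpha<\alpha'$. The product $p_t(X)p_t(Y)$ is the planar heat kernel, whose Green function is $-(2\pi)^{-1}\log|X+\mathrm iY|$. Applying $\partial_X^2\partial_Y^2$ gives

$$
\int_0^\infty p_t''(w-\alpha)\,p_t''(w-\alpha')\,dt=\frac3{4\pi}\operatorname{Re}\Big(w-\frac{\alpha+\alpha'}2-\mathrm i\,\frac{\alpha'-\alpha}2\Big)^{-4}.
$$

For $\alpha\in\{-2,-3,-4\}$ and $\alpha'\in\{2,3,4\}$, these nine rational functions have distinct poles. They are therefore linearly independent on $(0,1)$. Hence there is a continuous $\bar d$, supported in $[0,1]$ and bounded by one, whose integrals against them form a positive multiple of the $3\times3$ identity matrix. Replace the point masses by narrow smooth bumps $\varphi_a$ near $-2,-3,-4$ and $\chi_b$ near $2,3,4$. The matrix of limits (6) remains nonsingular.

Let $x^b$ be the normalization of $(B^\top\chi_b^\ell,0)$. These states have disjoint supports, and the normalizing factors converge to positive constants. With $z=\ell^{-2}$, put

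$$
\zeta^a=(z^2-sz+BB^\top)\varphi_a^\ell ,
$$

so that $|\zeta^a|\le C/\ell$. The function $e^{-zt}(B^\top\varphi_a^\ell,-z\varphi_a^\ell)$ solves (3) with input $e^{-zt}\zeta^a$. Since $z|\varphi_a^\ell|\le C/\ell$, subtracting the free response gives

$$
\mathcal T(e^{-zt}\zeta^a)=-ze^{-zt}\varphi_a^\ell-\omega^{\varphi_a}+O(1/\ell)\quad\text{in }L^2.
$$

The function $d$ vanishes on the supports of $\varphi_a^\ell$ and $\zeta^a$. Hence

$$
\langle e^{-zt}\zeta^a,y(x^b)\rangle=\frac{2\kappa\,\langle\omega^{\varphi_a},d\omega^{\chi_b}\rangle}{|B^\top\chi_b^\ell|}+O(1/\ell),
$$

and the result follows from (6). ∎

### 4.4. A gap that no radius removes

**Theorem 4.4** *(Memoryless policies are not near-optimal).* Given $\gamma,D_0>0$, there are $c_1,h_0>0$ such that the following holds. For every $h\in(0,h_0]$ and every $r\ge1$, there is a path network as above on which every memoryless $r$-hop policy $\pi$ that is differentiable at $0$ has a cost $J^\pi$, along the nonlinear dynamics (1), satisfying

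$$
\limsup_{x_0\to0}\frac{J^\pi(x_0)}{J^*(x_0)}\ge1+c_1h^2 .
$$

*Proof.* Take the path of Lemma 4.3, with $\ell$ to be chosen. Suppose that the limit superior is less than $1+\delta^2h^2$.

As $\epsilon\to0$, the closed-loop trajectory from $\epsilon x_0$, divided by $\epsilon$, converges on bounded intervals to the trajectory of the linearized closed loop. The cost of the latter is therefore at most $\liminf\epsilon^{-2}J^\pi(\epsilon x_0)$. On the other hand, the optimal feedback of the linearized problem stabilizes (1) locally exponentially. It is feasible in (2) for small $\epsilon$, so $\limsup\epsilon^{-2}J^*(\epsilon x_0)\le\min J_{\rm lin}$.

The linearized policy, written as $v=Kx$, thus has range $r$ and satisfies the hypothesis of Lemma 4.1 for every $x_0$. In particular $\|v\|\le Ch|x_0|$, so Lemma 4.2 applies when $h_0$ is small. Take the unit vector $x_0\in\operatorname{span}\{x^1,x^2,x^3\}$ that it provides. Since $\|e^{-t/\ell^2}\zeta^a\|\le C$, Lemma 4.3 gives

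$$
c_0h\le\sum_a|\hat v^\top\zeta^a|+C\|v+hy(x_0)\|\le C_r\ell^{-1/4}+Ch(\delta+h).
$$

Fix $\delta$ and $h_0$, independently of $r$, so that $C(\delta+h_0)\le c_0/2$. Then choose $\ell$ so that $C_r\ell^{-1/4}<c_0h/2$. These choices do not depend on $\pi$ and give a contradiction. The result holds with $c_1=\delta^2$. ∎

The Lipschitz policies in the search space of [1] vanish near the equilibrium, so the theorem covers them. It continues to apply if the dead zone is removed and budgets are computed from current $r$-hop measurements, as long as the resulting policy is differentiable at $0$. The order $h^2$ is sharp on the linearized paths, because the droop law $v=0$ attains it by Lemma 4.1.

## 5. Synthesis of Near-Optimal Relaying Controllers

We return to general $\Lambda$-bounded networks. From now on, $C$ depends only on $\Lambda,\beta,\sigma$.

The construction rests on a difference of speeds. Over a horizon $H$, physical influence beyond $H^{4/5}$ hops is negligible, while messages travel $H$ hops. We use this to plan locally over one long horizon, and then join plans over increasing horizons.

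### 5.1. A safe inner loop

Outside the interval defining $\Gamma_{\sigma/2}$, replace each $g_k$ by its affine $C^1$ continuation. Then $1/C\le g_k'\le C$, each $g_k'$ is $C$-Lipschitz, and $V$ is comparable to $|x|^2$. We work with this modified system. The final trajectory will stay in $\Gamma_{\sigma/2}$, where it solves (1).

Given a feedforward signal $v$, we apply

$$
u=(D-M)\omega+v-\nu,\qquad\text{so that}\qquad M\dot\omega=q-\nu,\quad q:=v-M\omega-f. \tag{7}
$$

Here $\nu_i=q_i$ if $\omega_i$ is at a limit and $q_i$ points outward, and $\nu_i=0$ otherwise. Thus $\nu_i$ lies in the normal cone of $[\underline\omega_i,\overline\omega_i]$ at $\omega_i$, and it is computed from one-hop measurements.

A Lipschitz system with locally square-integrable forcing, constrained in this way to a closed convex set, has a unique solution from each point of that set, with locally square-integrable derivative [14, Chapter III]. The frequency limits therefore hold for every $v$. Since $\dot\omega_i=0$ almost everywhere on a level set of $\omega_i$, we have, almost everywhere,

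$$
q_i^2=M_i^2\dot\omega_i^2+\nu_i^2,\qquad\omega_i\nu_i\ge|\nu_i|/\Lambda. \tag{8}
$$

Every control feasible in (2) has the form (7) with $\nu=0$. We use the augmented cost

$$
\Phi^\tau=\sum_i\Phi_i^\tau,\qquad\Phi_i^\tau=\int_0^\tau(\gamma\omega_i^2+u_i^2+\nu_i^2)\,dt .
$$

It dominates the true cost and equals it when $\nu=0$.

**Lemma 5.1** *(A priori bounds).* For every $\tau\le\infty$,

$$
\int_0^\tau|v|^2\le C\Phi^\tau,\qquad\sup_{t\le\tau}|x|^2+\int_0^\tau|f|^2\le C(|x_0|^2+\Phi^\tau).
$$

If $x_0\in\mathcal X_\beta$, then $|x_0|\le C$ and $|x_0|^2/C\le J^*(x_0)\le C|x_0|^2$. If in addition $\Phi^\infty<\infty$, then $x(t)\to0$.

*Proof.* The bound on $v$ follows from (7), and the bound on $x$ from $\dot V=\omega^\top(u-D\omega)$. For $f$, integrate

$$
\tfrac{d}{dt}(\omega^\top Mf)=f^\top(u-D\omega-f)+\omega^\top M\dot f
$$

and use $|\dot f|\le C|\omega|$.

If $\Phi^\infty<\infty$, then $\omega$, $f$ and their derivatives lie in $L^2$, so $\omega,f\to0$. Write $\lambda=B^\top\theta$ with $\theta\perp\mathbf 1$. Then $\theta$ is bounded and $|\lambda|^2\le C\theta^\top f$, so $\lambda\to0$.

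The bound on $x_0$ follows from $V\le c_*$. Integrating $\dot V$ gives the lower bound on $J^*$. For the upper bound, use $u=-2\Lambda^3\omega$. This keeps the state in $\mathcal J_\beta$, respects the frequency limits because $|f_i|\le2\Lambda^2$ there, and costs at most $CV(x_0)$. ∎

### 5.2. Locality over one horizon

Let $K$ be an integer larger than a sufficiently large constant, and set

$$
H=2^{20K},\qquad w=H^{4/5},\qquad\eta=H^{-1/130},\qquad\tau_l=2^{19K+l}\quad(0\le l<K).
$$

We write $a\lesssim b$ for $a\le CK^Cb$, and $\tilde O(b)$ for a quantity of absolute value $\lesssim b$. For large $K$, these factors are smaller than any fixed positive power of $H$. The planning objective is

$$
F=\frac1K\sum_{l=0}^{K-1}\Phi^{\tau_l}+\frac1{\sqrt K}\Phi^H. \tag{9}
$$

The average over horizons will let us choose a good time to leave the plan. We write $F_S$ for the contribution to $F$ of the buses in $S$.

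A *datum* is a pair $\xi=(x_0,v)$, where $v\in L^2(0,H)$, $\omega(0)$ respects the limits, and $\lambda(0)$ is arbitrary. Its *mass* on $S$ and its *angle excess* are

$$
\mu_\xi(S)=\sum_{i\in S}\Big(|x_{0,i}|^2+\int_0^Hv_i^2\Big),\qquad\operatorname{ex}(\xi)=\max_{k,\ t\le H}\big(|\lambda_k^\infty+\lambda_k(t)|-\pi/2+\sigma\big)_+ .
$$

Put $\|\xi\|^2=\mu_\xi(\mathcal I)$, and let $\xi|_S$ be $\xi$ set to zero outside $S$. Since $0\in\Gamma_\sigma$, the excess on line $k$ is at most $|\lambda_k|$. **In Lemmas 5.2–5.7, data are assumed to satisfy $\|\xi\|^2\le K$.**

**Lemma 5.2** *(Local bounds).* Let $S\subseteq\mathcal I$.

1. We have $\sup_{t\le H}|x_S|^2+\sum_{i\in S}\Phi_i^H\lesssim\mu_\xi(S^w)+H^{-2}\|\xi\|^2$.
2. If $\xi$ and $\tilde\xi$ agree on $S^w$, and $m=\|\xi\|+\|\tilde\xi\|$, then $\sup_{t\le H}|x_S-\tilde x_S|\le H^{-2}m$ and $|F_S(\xi)-F_S(\tilde\xi)|\le H^{-2}m^2$.

*Proof.* We use the exponential weights of Gaffney and Davies [15]. Let $\phi_i=e^{-\alpha\operatorname{dist}(i,S)}$ with $\alpha\le1$, and give each line the weight of its bus. Let $V_\phi$ and $\mu_\phi$ be the weighted energy and the weighted total mass.

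In $\dot V_\phi$, the terms from a line $k=\{i,j\}$ cancel up to $C\alpha\phi_k|\lambda_k|(|\omega_i|+|\omega_j|)$. Young's inequality and (8) give

$$
\dot V_\phi+\frac1C\sum_i\phi_i(\omega_i^2+|\nu_i|)\le C\alpha^2V_\phi+C\sum_i\phi_iv_i^2 .
$$

Take $\alpha=H^{-1/2}$. Grönwall's inequality bounds both $\sup V_\phi$ and $\int\sum_i\phi_i(\omega_i^2+|\nu_i|)$ by $C\mu_\phi$. In particular, with $S=\mathcal I$, we get $\sup|x|^2+\|\omega\|^2\le C\|\xi\|^2$. Next integrate

$$
\frac d{dt}\sum_i\phi_iM_i\omega_if_i=\sum_i\phi_i\big(f_i(v_i-M_i\omega_i-f_i-\nu_i)+M_i\omega_i\dot f_i\big).
$$

Use $|f_i|\lesssim1$ in the term $f_i\nu_i$, and $|\dot f_i|\le C|\omega_{\{i\}^1}|$. This gives $\int\sum_i\phi_if_i^2\lesssim\mu_\phi$. Since $|\nu_i|\le|q_i|$, it follows that $\sum_i\phi_i\Phi_i^H\lesssim\mu_\phi$. Statement 1 follows from $\mu_\phi\le\mu_\xi(S^w)+e^{-w/\sqrt H}\|\xi\|^2$.

For statement 2, write $g_k(\lambda_k)-g_k(\tilde\lambda_k)=c_k(t)(\lambda_k-\tilde\lambda_k)$, where $c_k$ is the average of $g_k'$ between the two angles. Then $1/C\le c_k\le C$ and $|\dot c_k|\le C(|\omega|+|\tilde\omega|)$. Let

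$$
W=\sum_i\phi_iM_i(\omega_i-\tilde\omega_i)^2+\sum_k\phi_kc_k(\lambda_k-\tilde\lambda_k)^2 .
$$

Since $(\omega_i-\tilde\omega_i)(\nu_i-\tilde\nu_i)\ge0$, the same computation gives

$$
\dot W\le C(\alpha^2+|\omega|+|\tilde\omega|)W+C\sum_i\phi_i(v_i-\tilde v_i)^2 .
$$

Now take $\alpha=H^{-1/4}$. As $\int_0^H(|\omega|+|\tilde\omega|)\le C\sqrt{HK}$, we obtain

$$
W\le C\exp\big(C\sqrt{HK}-H^{11/20}\big)m^2 .
$$

Hence $|x_{S^1}-\tilde x_{S^1}|\le H^{-4}m$ on $[0,H]$.

To compare costs, use $u_i=M_i\dot\omega_i+D_i\omega_i+f_i$, identity (8), and integration by parts:

$$
\Phi_i^\tau=\int_0^\tau\big(\gamma\omega_i^2+q_i^2+(D_i\omega_i+f_i)^2-2M_i\omega_i\dot f_i\big)dt+\big[M_iD_i\omega_i^2+2M_i\omega_if_i\big]_0^\tau .
$$

Each of $\omega_i$, $f_i$, $\dot f_i$ and $q_i-v_i$ is a function of $x_{\{i\}^1}$ that vanishes at zero and has Lipschitz constant $\lesssim1$ on the states involved. Therefore $|F_S(\xi)-F_S(\tilde\xi)|\lesssim H\cdot H^{-4}m^2$. ∎

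**Lemma 5.3** *(Cutting the network).* Partition $\mathcal I$ into at most $H$ parts. Let the *seam* $Z$ be the set of buses $i$ for which $\{i\}^{2w}$ meets two parts, and put $\zeta=\mu_\xi(Z)+H^{-1}\|\xi\|^2$. Then

$$
\Big|F(\xi)-\sum_PF(\xi|_P)\Big|\lesssim\zeta,\qquad\Big|\operatorname{ex}(\xi)-\max_P\operatorname{ex}(\xi|_P)\Big|\lesssim\sqrt\zeta .
$$

*Proof.* Let $P^\circ=\{i:\{i\}^w\subseteq P\}$. On $P^\circ$, Lemma 5.2(2) compares the costs and states generated by $\xi$ and $\xi|_P$. The cost errors sum to at most $4H^{-1}\|\xi\|^2$.

The $w$-neighborhood of $\mathcal I\setminus\bigcup_PP^\circ$ lies in $Z$. The $w$-neighborhood of $\mathcal I\setminus P^\circ$ meets $P$ only within $Z$. Lemma 5.2(1) therefore bounds the sum of all remaining costs by $\tilde O(\zeta)$, and all remaining states by $\tilde O(\sqrt\zeta)$. ∎

### 5.3. Diffuse and concentrated data

Let $Y=\operatorname{diag}(g_k'(0))$. Let $Q(\xi)$ be the value of (9) for the linear system obtained from (7) by replacing $g(\lambda)$ with $Y\lambda$ and $\nu$ with $0$. The estimates above also apply to this system. Thus $Q$ is a quadratic form with $Q(\xi)\le C\|\xi\|^2$. For data of any size, (7) and (9) give

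$$
\|v\|^2\le C\sqrt K\min\{F(\xi),Q(\xi)\}. \tag{10}
$$

**Lemma 5.4** *(Diffuse data behave linearly).* If $\mu_\xi(\{i\}^w)\le\eta^2$ for all $i$, then $\operatorname{ex}(\xi)\lesssim\eta$ and $|F(\xi)-Q(\xi)|\lesssim\eta^{1/2}\|\xi\|^2$.

*Proof.* Lemma 5.2(1) gives $|x_i(t)|\lesssim\eta$. This bounds the excess and shows that $\nu=0$.

Let $(\delta\lambda,\delta\omega)$ be the difference between the nonlinear and linear trajectories, and put $n=g(\lambda)-Y\lambda$. The energy balance for this difference gives

$$
\int_0^H\delta\omega^\top M\delta\omega\,dt\le-\int_0^Hn^\top\delta\dot\lambda\,dt. \tag{11}
$$

Let $\psi$ be the sum of $|\omega|^2+|f|^2$ over the two trajectories. Then $\int_0^H\psi\lesssim\|\xi\|^2$ by Lemmas 5.1 and 5.2.

On a compact interval $I$, choose $t_0$ minimizing $|f|$. For $t\in I$, strong convexity gives

$$
\begin{aligned}
|\lambda(t)-\lambda(t_0)|^2/C&\le U(\lambda(t))-U(\lambda(t_0))-g(\lambda(t_0))^\top(\lambda(t)-\lambda(t_0))\\
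&=\int_{t_0}^t\omega^\top(f-f(t_0))\le\int_I\psi .
\end{aligned}
$$

The same argument applies to the linear trajectory. The oscillations on $I$ thus satisfy

$$
\operatorname{osc}_I\delta\lambda\le C\Big(\int_I\psi\Big)^{1/2},\qquad\operatorname{osc}_In\lesssim\eta\Big(\int_I\psi\Big)^{1/2}.
$$

Following Young [16], approximate the last integral in (11) by left-endpoint Riemann–Stieltjes sums on dyadic partitions of $[0,H]$. The coarsest sum is $n(0)^\top\delta\lambda(H)=\tilde O(\eta\|\xi\|^2)$. Each refinement changes the sum by at most

$$
\sum_I\operatorname{osc}_In\;\operatorname{osc}_I\delta\lambda\lesssim\eta\|\xi\|^2 .
$$

After $20K$ refinements the intervals have length one. The remaining error is at most $C\sum_I\operatorname{osc}_In\int_I|\delta\omega|\lesssim\eta\|\xi\|^2$.

Hence $\|\delta\omega\|^2\lesssim\eta\|\xi\|^2$. The two controls differ by $(D-M)\delta\omega$, which gives the cost estimate. ∎

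Fix $T\in[0,\tau_0]$. A *past* is a datum $z$ whose input vanishes after $T$. A *continuation* is an input $v$ that vanishes before $T$, identified with the datum $(0,v)$. Put $Q^*(z)=\min_vQ(z+v)$, where the minimum is over continuations. This is a nonnegative quadratic form bounded by $C\|z\|^2$.

**Lemma 5.5** *(Local solution of the linear problem).* There is a linear map $\Psi$ from pasts to continuations, of range $\lesssim w$ and norm $\lesssim1$, such that $Q(z+\Psi z)\le Q^*(z)+H^{-1}\|z\|^2$.

*Proof.* We use polynomial approximation, as in [17]. In free linear motion, $y=M^{1/2}\omega$ obeys $\ddot y+\dot y+Ly=0$, where $L=M^{-1/2}BYB^\top M^{-1/2}$. Thus $y(t)=a_t(L)y(0)+\tilde a_t(L)\dot y(0)$ for entire functions $a_t,\tilde a_t$.

Let $\alpha=H^{-1/4}$ and $k=|L|^{1/2}\sin(\theta/2)$, where $\theta$ is complex with $|\operatorname{Im}\theta|\le\alpha$. Then $|\operatorname{Im}k|\le C\alpha\le1/2$. Suppose that $\varsigma^2+\varsigma+k^2=0$ and $\operatorname{Re}\varsigma>0$. The imaginary part of this equation gives $|\operatorname{Im}\varsigma|\le|\operatorname{Re}k|$, and the real part then gives $\operatorname{Re}\varsigma\le(\operatorname{Im}k)^2$. Consequently,

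$$
|a_t(k^2)|+|\tilde a_t(k^2)|\le CHe^{C\sqrt H},\qquad t\le H .
$$

Truncate the cosine series in $\theta$ of these two functions at order $w$. This gives polynomials of degree $w$ in $k^2$, with error at most $CH^2e^{C\sqrt H-\alpha w}$ on the spectrum of $L$. By variation of constants, the linear map $\xi\mapsto\omega$ is within $H^{-3}$, in operator norm, of a map of range $w+2$.

The self-adjoint operator representing $Q$ is built from this map, its adjoint, and multiplications at individual buses. It is therefore within $CH^{-3}$ of a self-adjoint operator of range $3w$. Write its blocks acting on pasts and continuations as $Q_{ab}$. The optimal continuation is $-Q_{22}^{-1}Q_{21}z$, and by (10) the spectrum of $Q_{22}$ lies in $[1/(C\sqrt K),C]$.

Replace the blocks by their finite-range approximations, and the inverse by $CK^{3/2}$ terms of a scaled Neumann series. The resulting map $\Psi$ has range $\lesssim w$ and is within $\tilde O(H^{-3})$ of the optimal map. ∎

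Because the total mass is bounded, it can concentrate in only a few places. We isolate them as in concentration-compactness [18], and select a shell of small mass as in [19, 9].

**Lemma 5.6** *(Clusters).* Let $R\ge1$ be an integer and $\delta\in(0,1]$. To each datum $\xi$ one can associate sets $A_1,\dots,A_N$, with $N\lesssim1/\delta$ and union $A$, such that:

1. $\mu_\xi(\{i\}^R\setminus A)\le\delta$ for all $i$, and $A=\emptyset$ if $\|\xi\|^2\le\delta$;
2. the sets $A_a^R$ are disjoint and have diameter $\lesssim R/(\delta\eta^2)$;
3. $\mu_\xi(A^R\setminus A)\le\eta^2\|\xi\|^2$;
4. the data within distance $\tilde O(R/(\delta\eta^2))$ of a bus determine whether it lies in some $A_a^R$ and, if so, determine $A_a$.

*Proof.* Let $S=\{i:\mu_\xi(\{i\}^R)>\delta\}$. A maximal subset of $S$ with mutual distances greater than $2R$ has at most $K/\delta$ points, and $S$ lies within $2R$ of these points.

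Put $m=\lceil\eta^{-2}\rceil$. Each connected component of $S^{(m+1)R}$ contains one of these points. It is covered by the balls of radius $(m+3)R$ around them, so its diameter is at most $CKmR/\delta$.

In each component, consider the shells $lR<\operatorname{dist}(\cdot,S)\le(l+1)R$ for $1\le l\le m$. Choose the first shell of least mass, and let $A_a$ consist of the buses of that component with $\operatorname{dist}(\cdot,S)\le lR$. Then $A_a^R$ stays in the component, $A_a^R\setminus A_a$ lies in the chosen shell, and $S^R\subseteq A$. This gives statements 1–3. A bus can carry out the construction by exploring its component and the $((m+2)R+1)$-neighborhood of that component, which gives statement 4. ∎

From now on let $R=4\lceil w\eta^{-5}\rceil$. The next result says that a controller gains almost nothing by driving a diffuse past into the nonlinear regime.

**Lemma 5.7** *(Lower bound for a diffuse past).* Suppose that the past $z$ satisfies $\mu_z(\{i\}^R)\le\eta^6$ for all $i$. Then for every continuation $v$, the datum $\xi=z+v$ satisfies $Q^*(z)\le F(\xi)+\tilde O(\eta^{1/2})\|\xi\|^2$.

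*Proof.* Apply Lemma 5.6 to $\xi$ with radius $4w$ and threshold $\eta^2$. There are $\tilde O(\eta^{-2})$ sets $A_a^{4w}$, each of diameter $\tilde O(w\eta^{-4})\le R$. Hence $\mu_z(A^{4w})\lesssim\eta^4$. Since $A=\emptyset$ unless $\|\xi\|^2>\eta^2$, we also have $\mu_z(A^{4w})\lesssim\eta^2\|\xi\|^2$.

Let $P=\mathcal I\setminus A^{2w}$. The seam between $P$ and its complement lies in $A^{4w}\setminus A$, and $\xi|_P$ satisfies the hypothesis of Lemma 5.4. Since $F\ge0$, Lemmas 5.3 and 5.4 give

$$
Q^*(z|_P)\le Q(\xi|_P)\le F(\xi)+\tilde O(\eta^{1/2})\|\xi\|^2 .
$$

Finally, $\|z-z|_P\|\lesssim\eta\|\xi\|$, so $Q^*(z)-Q^*(z|_P)=\tilde O(\eta)\|\xi\|^2$. ∎

### 5.4. Distributed planning

We now solve the nonlinear problem on each cluster and the linear problem everywhere else.

**Proposition 5.8** *(Local near-optimal plans).* Fix $C_0\ge1$, and let $K$ be large in terms of $\Lambda,\beta,\sigma,C_0$. For each $\vartheta\ge0$, there is a map $z\mapsto\tilde v$ of range $H^{0.91}$, from pasts with $\|z\|^2\le C_0$ to continuations, with the following property. Whenever a continuation $v^\circ$ gives a datum $\xi^\circ=z+v^\circ$ with $\|\xi^\circ\|^2\le C_0$, $F(\xi^\circ)\le C_0$ and $\operatorname{ex}(\xi^\circ)\le\vartheta$, we have

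$$
F(z+\tilde v)\le F(\xi^\circ)+H^{-1/300}\|\xi^\circ\|^2,\qquad\operatorname{ex}(z+\tilde v)\le\vartheta+H^{-1/300}.
$$

*Proof.* **Construction.** Apply Lemma 5.6 to $z$ with radius $R$ and threshold $\eta^6$. Put $P_a=A_a^{R/2}$ for $a\ge1$, let $P_0$ be the rest of the network, and let $z^c=z|_{\mathcal I\setminus A^R}$.

For each cluster, consider the continuations $v$ supported in $A_a^{R/4}$ that satisfy $\operatorname{ex}(z|_{P_a}+v)\le\vartheta+\eta^{1/2}$. Among them, choose $v^a$ minimizing $F(z|_{P_a}+v)$ up to the positive tolerance $\eta\|z|_{P_a}\|^2$. Use a fixed selection rule depending only on $A_a$ and $z|_{P_a}$, with $v^a=0$ if there is no candidate. Set

$$
\tilde v=\Psi z^c+\sum_av^a .
$$

This map has range $\lesssim R\eta^{-8}\lesssim w\eta^{-13}=H^{0.9}$.

**Comparison with $\xi^\circ$.** Put $E=\|\xi^\circ\|^2$. At least $\eta^{-2}$ disjoint layers $A^{4w(l+1)}\setminus A^{4wl}$ fit inside $A^{R/4}$. Choose one on which $\xi^\circ$ has mass at most $\eta^2E$. Put $P_a'=A_a^{4wl+2w}$, and let $P_0'$ be the rest. The seam of this partition lies in the chosen layer, so Lemma 5.3 gives

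$$
\sum_{a\ge0}F(\xi^\circ|_{P_a'})\le F(\xi^\circ)+\tilde O(\eta^2)E,\qquad\operatorname{ex}(\xi^\circ|_{P_a'})\le\vartheta+\tilde O(\eta).
$$

For $a\ge1$, apply Lemma 5.3 to the datum $z|_{P_a}+v^\circ|_{P_a'}$, cutting between $P_a'$ and its complement. The pieces are $\xi^\circ|_{P_a'}$ and $z|_{P_a\setminus P_a'}$. Summed over $a$, the seam masses are at most $\eta^2E$, and so are the masses of the second pieces. By Lemma 5.2(1), those pieces have total cost $\tilde O(\eta^2)E$ and excess $\tilde O(\eta)$. Hence $v^\circ|_{P_a'}$ is a candidate for cluster $a$, and

$$
\sum_{a\ge1}F(z|_{P_a}+v^a)\le\sum_{a\ge1}F(\xi^\circ|_{P_a'})+\tilde O(\eta)E .
$$

The set $P_0'$ avoids $A$, so Lemma 5.7 applies to $z|_{P_0'}$. This past is within $\eta\sqrt E$ of $z^c$. Therefore $Q^*(z^c)\le F(\xi^\circ|_{P_0'})+\tilde O(\eta^{1/2})E$. Combining these bounds with Lemma 5.5 gives

$$
\sum_{a\ge1}F(z|_{P_a}+v^a)+Q(z^c+\Psi z^c)\le F(\xi^\circ)+\tilde O(\eta^{1/2})E. \tag{12}
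$$

**Assembly.** The range of $\Psi$ is at most $R/4$, so $\Psi z^c$ vanishes on $A^{3R/4}$. The summands of $\tilde v$ thus have disjoint supports. By (10) and (12), $\|z+\tilde v\|^2\le CC_0\sqrt K\le K$, so the preceding lemmas apply to $z+\tilde v$. Since $F(\xi^\circ)\lesssim E$, we also have $\|z+\tilde v\|^2\lesssim E$.

Cut $z+\tilde v$ along $P_0,\dots,P_N$. On the seam, $\tilde v$ vanishes and $z$ has mass at most $\eta^2E$. For $a\ge1$, the pieces are $z|_{P_a}+v^a$.

The remaining piece is $z|_{P_0}+\Psi z^c$, which is within $\eta\sqrt E$ of $z^c+\Psi z^c$. Its mass on each ball $\{i\}^w$ is $\lesssim\eta^6$, because $\Psi z^c$ there depends only on $z^c$ on $\{i\}^R$. By Lemma 5.4, this piece has excess $\tilde O(\eta)$ and cost $Q(z^c+\Psi z^c)+\tilde O(\eta^{1/2})E$.

Lemma 5.3 and (12) now give both claims, since $\eta^{1/2}=H^{-1/260}$. ∎

### 5.5. Stable, safe and near-optimal control policies

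A plan that is good over one horizon might leave a state that is expensive to control afterwards. The next result excludes this by connecting the plan cheaply to a comparison trajectory.

**Lemma 5.9** *(Splicing trajectories).* Let $x^1,x^2$ solve (7) on $[0,H]$ from the same initial state. Let $\psi$ be the sum of $|\omega|^2+|f|^2+|u|^2+|\nu|^2$ over both, and put

$$
s_l=\int_{\tau_l}^{2\tau_l}\psi+\frac1{\tau_l}\Big(\int_0^{2\tau_l}\sqrt\psi\Big)^2 .
$$

Then $\sum_ls_l\le17\int_0^H\psi$. If $s_l\le1$, there are times $\tau_l\le t_1<t_2\le2\tau_l$ and an input that steers $x^1(t_1)$ to $x^2(t_2)$ on $[t_1,t_2]$, with $\nu=0$, cost at most $Cs_l$, and $|\lambda(t)-\lambda^1(t_1)|^2\le Cs_l$.

*Proof.* Extend $\psi$ by zero after $H$. The second term of $s_l$ is at most $4\int_{2\tau_l}^{4\tau_l}(t^{-1}\int_0^t\sqrt\psi)^2dt$. Hardy's inequality $\int_0^\infty(t^{-1}\int_0^t\sqrt\psi)^2dt\le4\int_0^\infty\psi$ gives the first claim.

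Write $\tau=\tau_l$ and $\epsilon=\sqrt{s_l/\tau}$. Choose $t_1\in[\tau,4\tau/3]$ and $t_2\in[5\tau/3,2\tau]$ with $\psi(t_a)\le3\epsilon^2$. Put $\theta^a=\int_0^{t_a}\omega^a$, so that $|\theta^a|\le\tau\epsilon$.

Regard $f$ as a function of bus angles, $f(\theta)=Bg(\lambda(0)+B^\top\theta)$. It is the Lipschitz gradient of a convex function. Hence $(I+\tau f)^{-1}$ is defined everywhere and is nonexpansive [20].

Let $y(t)$ move linearly from $\theta^1+\tau f(\theta^1)$ to $\theta^2+\tau f(\theta^2)$ during $[t_1+1,t_2-1]$, and be constant before and after. These endpoints are at most $C\tau\epsilon$ apart. The path $\bar\theta=(I+\tau f)^{-1}y$ joins $\theta^1$ to $\theta^2$, and it satisfies

$$
|\dot{\bar\theta}|\le C\epsilon,\qquad|f(\bar\theta)|=|y-\bar\theta|/\tau\le C\epsilon .
$$

Mollify $\bar\theta$ with a fixed kernel supported in $[-1,1]$. Then add

$$
\omega^1(t_1)\chi(t-t_1)-\omega^2(t_2)\chi(t_2-t),
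$$

where $\chi$ is a fixed smooth function on $[0,\infty)$ that vanishes on $[1,\infty)$ and has $\chi(0)=0$, $\chi'(0)=1$. The resulting path $\theta$ has the required end positions and velocities, and

$$
|\dot\theta|+|\ddot\theta|+|\theta-\bar\theta|+|f(\theta)|\le C\epsilon .
$$

Since $\tau$ is large, $C\epsilon<1/\Lambda$. The input $v=M\ddot\theta+M\dot\theta+f(\theta)$ therefore generates this path with $\nu=0$, at cost at most $C\tau\epsilon^2=Cs_l$. Finally,

$$
|\lambda(t)-\lambda^1(t_1)|^2\le C(\theta-\theta^1)^\top(f(\theta)-f(\theta^1))\le C\tau\epsilon^2 .
$$

This completes the proof. ∎

**Theorem 5.10** *(Near-optimal relaying policies with stability and safety guarantees).* Let $\Lambda\ge1$, $\beta>1$, $\sigma\in(0,\sigma_0]$ and $\varepsilon\in(0,1]$. There is a radius $r\le\exp(C\varepsilon^{-4})$, with $C=C(\Lambda,\beta,\sigma)$, such that every $\Lambda$-bounded network admits an $r$-relaying policy for which the following holds for all $x_0\in\mathcal X_\beta$:

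1. the closed loop of (1) has a unique solution for all $t\ge0$;
2. $\omega_i(t)\in[\underline\omega_i,\overline\omega_i]$ and $\lambda(t)\in\Gamma_{\sigma/2}$ for all $i$ and $t$;
3. $|x(t)|\le C|x_0|$ for all $t$, and $x(t)\to0$;
4. $\int_0^\infty(\gamma|\omega|^2+|u|^2)\,dt\le(1+\varepsilon)J^*(x_0)$.

*Proof.* **The policy.** Take $K_0=\lceil C_1\varepsilon^{-4}\rceil$, with $C_1$ a sufficiently large constant. Set $T_0=0$ and

$$
K_{j+1}=\lfloor1.04K_j\rfloor,\qquad H_j=2^{20K_j},\qquad T_{j+1}=H_j^{19/20},\qquad\vartheta_j=\sum_{m<j}K_m^{-1/9}.
$$

The $K_j$ grow geometrically, so $\vartheta_j\le\sigma/2$ for all $j$.

We use (7) with the following input $v$. Given $x_0$ and the input already chosen on $[0,T_j]$, take the continuation supplied by Proposition 5.8 for $K_j$, $T_j$, $\vartheta_j$ and a sufficiently large constant $C_0$. Apply it on $(T_j,T_{j+1}]$. The cost bound below, together with Lemma 5.1, shows that every past encountered has mass at most $C_0$.

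On this interval, $v_i$ depends on $x_0$ only within distance $\sum_{m\le j}H_m^{0.91}\le2H_j^{0.91}$. For $j\ge1$, this is at most $2H_{j-1}^{0.9464}\le T_j$. The policy is therefore $r$-relaying with $r=H_0$.

**The invariant.** If $x_0=0$, the policy gives $v=0$. Otherwise put $E=|x_0|^2$, and recall that $E\le C$ and that $J^*=J^*(x_0)$ is comparable to $E$. We construct inputs $v^j$ on $[0,\infty)$, used only in the analysis, such that $v^j=v$ on $[0,T_j]$, the angle excess of $v^j$ is at most $\vartheta_j$ at all times, and

$$
\Phi^\infty(v^j)\le(1+\varepsilon/2)J^*+CE\sum_{m<j}K_m^{-1/4}\le(1+\varepsilon)J^* . \tag{13}
$$

The second inequality holds by the choice of $C_1$. For $v^0$, take the input corresponding to a feasible control of cost at most $(1+\varepsilon/2)J^*$.

Given $v^j$, write $K=K_j$ and $H=H_j$, and let $\xi^\circ=(x_0,v^j|_{[0,H]})$. Since $\Phi^\infty(v^j)\le2J^*$, Lemma 5.1 bounds $\|\xi^\circ\|^2$ and $F(\xi^\circ)$ by $CE$, with a constant independent of $j$ and $C_1$. Thus Proposition 5.8 applies.

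Let $\tilde\xi$ be the planned datum, and put $\Delta_l=\Phi^{\tau_l}(\tilde\xi)-\Phi^{\tau_l}(\xi^\circ)$. The proposition and (9) give

$$
\frac1K\sum_l\Delta_l+\frac{\Phi^H(\tilde\xi)}{\sqrt K}\le\frac{CE}{\sqrt K}.
$$

Since $\Delta_l\ge-CE$, it follows that $\Phi^H(\tilde\xi)\le C\sqrt KE$. Apply Lemmas 5.1 and 5.9, with the plan as $x^1$ and the trajectory of $v^j$ as $x^2$. They give $K^{-1}\sum_ls_l\le CE/\sqrt K$. Some index $l$ therefore satisfies

$$
\Delta_l+K^{1/4}s_l\le CEK^{-1/4}.
$$

Using $s_l\ge0$ and $\Delta_l\ge-CE$, we obtain

$$
\Delta_l\le CEK^{-1/4},\qquad s_l\le CEK^{-1/4}\le1 .
$$

Let $v^{j+1}$ follow the plan until $t_1$, the connection of Lemma 5.9 until $t_2$, and $v^j$ afterwards. It agrees with $v$ on $[0,T_{j+1}]$, because $t_1\ge\tau_0=T_{j+1}$. The plan costs at most $Cs_l$ on $[\tau_l,t_1]$, so

$$
\Phi^\infty(v^{j+1})\le\Phi^\infty(v^j)+\Delta_l+Cs_l\le\Phi^\infty(v^j)+CEK^{-1/4}.
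$$

Its angle excess is at most $\vartheta_j+H^{-1/300}+CK^{-1/8}\le\vartheta_{j+1}$. This completes the induction.

**Conclusion.** Since $T_j\to\infty$, the applied input has $\Phi^\infty\le(1+\varepsilon)J^*$ and keeps $\lambda$ in $\Gamma_{\sigma/2}$. Its trajectory therefore solves the original dynamics (1). Uniqueness and the frequency limits follow from (7), statement 3 follows from Lemma 5.1, and statement 4 holds because $\Phi^\infty$ dominates the cost. ∎

For fixed $\gamma,D_0$ and small $h$, the paths of Theorem 4.4 are all $\Lambda$-bounded with a common $\Lambda$. On this family, the worst-case cost ratio of relaying policies tends to one as the radius grows. That of memoryless policies differentiable at the equilibrium stays at least $1+c_1h^2$.

**Remark 5.11** *(Interpretation as budgets).* The controller (7) satisfies

$$
\omega_iu_i\le(D_i-M_i/2)\,\omega_i^2+\frac{v_i(t)^2}{2M_i}.
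$$

This has the form of the local stability inequality in [1], with budget $v_i^2/(2M_i)$. The budgets of [1] are functions of the current state and sum to zero at each instant. Here they are scheduled from relayed information, and their total over all buses and all times is at most $CV(x_0)$.

## 6. Conclusions

For lossless, fully actuated networks with bounded degrees and parameters, relaying the post-disturbance state achieves any prescribed relative accuracy in the safe frequency control problem (2), at half its angle margin and with an initial radius independent of network size. Memoryless policies that are differentiable at the equilibrium cannot do so at any fixed radius.

The construction uses an exact model, unrestricted messages, and global optimization on each cluster. It remains open whether the radius can be made polynomial in $1/\varepsilon$, whether the plans can be learned efficiently, and whether the positive result survives input saturation or persistent disturbances. The lower bound leaves open the case of memoryless policies that are not differentiable at the equilibrium.
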